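# MULTIPLIER METHODS AT ABNORMAL MINIMIZERS: SHARP ERROR ESTIMATES FOR DRIFTLESS CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An augmented Lagrangian with penalty parameter $\varepsilon$ is used to enforce the dynamics in the minimum energy problem for a smooth driftless system with fixed endpoints. The system is controllable through Lie brackets of length at most $s$, but its linearization need not be controllable. The augmented Lagrangian is minimized globally. For $s\ge3$, the worst-case error in the optimal value has exact order $\varepsilon^{1/(2s-1)}$, even with the best multiplier. If some solution is strictly abnormal, then no rule for updating the multiplier gives convergence with $\varepsilon$ fixed. The error is then determined at a unique, smooth, strictly abnormal solution of corank one that satisfies Goh's condition and a coercivity condition. There a fixed multiplier gives order $\varepsilon^{1/3}$, with an explicit constant. The standard iteration gives order $(\varepsilon/k)^{1/3}$ after $k$ steps, for $k$ up to a multiple of $\varepsilon^{-1/5}$, and no multiplier improves on the resulting order $\varepsilon^{2/5}$. For the penalty method with lowest-order finite elements and $s\ge3$, the best worst-case error in the value has order $h^{1/s}$, attained when $\varepsilon$ has order $h^{2-1/s}$.

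**Key words.** multiplier method, abnormal minimizer, duality gap, Riemannian approximation, finite elements

**AMS subject classifications.** 49M37, 53C17, 65K10

## 1. Introduction.

Let $I=[0,1]$, and let $X(x)$ be an $n\times m$ matrix whose columns $X_1,\dots,X_m$ are smooth vector fields on $R^n$, bounded together with each of their derivatives. Given $a\ne b$, our model problem is

$$
\text{minimize } C(z)=\frac12\int_I|u(t)|^2dt\quad\text{subject to } F(z):=X(x)u-\dot x=0,\quad z\in Z, \tag{1}
$$

where $Z=\{z=(x,u)\in H^1\times L^2: x(0)=a,\ x(1)=b\}$. We assume that the system has *step at most $s$*: the Lie brackets of the $X_i$ of length at most $s$ span $R^n$ at every point. Problem (1) is the basic problem of nonholonomic motion planning. Its value is $V=d(a,b)^2/2$, where $d$ is the sub-Riemannian distance.

For $p\in L^2$ and $\varepsilon>0$, the multiplier method replaces (1) by

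$$
\underset{z\in Z}{\text{minimize}}\quad L(z,p)=C(z)+\langle p,F(z)\rangle+\frac1{2\varepsilon}\|F(z)\|^2, \tag{2}
$$

with the inner product and norm of $L^2$. "Minimizer" always means global minimizer. We study the error in the value and the duality gap,

$$
\Delta(\varepsilon,p)=V-\min_{z\in Z}L(z,p)\ge0,\qquad \Gamma(\varepsilon)=\inf_{p\in L^2}\Delta(\varepsilon,p).
$$

When $p=0$, (2) is the geodesic problem for the Riemannian metric $(XX^T+\varepsilon\,\mathrm{Id})^{-1}$. Thus $\Delta(\varepsilon,0)$ also measures the error in the Riemannian approximation of $d$.

The method of Hestenes [16] and Powell [21] was analyzed for nonlinear control problems by Hager [15]. With a free right endpoint and a coercivity hypothesis, he obtains a local minimizer within $O(\varepsilon\|p-p^*\|)$ of the solution, where $p^*$ is the Lagrange multiplier. He deduces that the update $p\leftarrow p+F/\varepsilon$ converges linearly for small fixed $\varepsilon$. He also shows that $\varepsilon=ch$ is optimal for lowest-order elements in a linear-quadratic problem. Terminal constraints are treated by Chen and Mills [10] and Hager [14].

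With both endpoints fixed, a controllable system can have an uncontrollable linearization along the solution, which is then called *abnormal*. It is *strictly abnormal* if $p^*$ does not exist. Montgomery [18] discovered that this occurs in (1), and Liu and Sussmann [17] showed that it is a stable phenomenon for systems with two controls.

Much less is known about (2) in this situation. Convergence as $\varepsilon\to0$ is classical; see Balakrishnan [7] for penalized dynamics and Gromov [13] for Riemannian approximations. Rockafellar [22] relates exactness of an augmented Lagrangian to a quadratic lower bound for the perturbed value. Avakov, Arutyunov, and Izmailov [6] obtain fractional rates for penalty methods in irregular mathematical programs. Neuenhofen and Kerrigan [20] need no constraint qualification for their finite-element penalty method, but their estimates concern the residual and the excess of the computed cost over $V$, not its shortfall. Breuillard and Le Donne [9] observed that abnormal curves slow a related limit, that of a nilpotent group to its asymptotic cone.

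We prove the following results, where $\asymp$ denotes upper and lower bounds with positive constant factors.

* For each $s\ge3$, the worst-case order of both $\Delta(\varepsilon,0)$ and $\Gamma(\varepsilon)$ is $\varepsilon^{1/(2s-1)}$. It is attained for one fixed pair of endpoints. For $s\le2$ the error is $O(\varepsilon)$.
* If some solution is strictly abnormal, then $\Gamma(\varepsilon)>0$ for every $\varepsilon$. For fixed $\varepsilon$, the residuals of the minimizers of (2) are bounded away from zero, uniformly in $p$.
* If the solution is strictly abnormal and satisfies the nondegeneracy hypotheses (H1)–(H3) of §4, then $\Delta(\varepsilon,p)\asymp\varepsilon^{1/3}$ for fixed $p$, while $\Gamma(\varepsilon)\asymp\varepsilon^{2/5}$. The standard iteration passes from the first order to the second in about $\varepsilon^{-1/5}$ steps.

The upper bounds in the first item follow from known estimates for $d$ by a standard penalty argument. To our knowledge, their sharpness for $s\ge3$ and the other two items are new. The exponent $2/5$ comes from a conflict. A multiplier of size $\lambda$ leaves an error of order $1/\lambda$, so $\lambda$ should be large. But it also offers a reward of order $\varepsilon\lambda^2$ for a residual of size $\varepsilon\lambda$, and brackets of length three can absorb that residual at cost $(\varepsilon\lambda)^{1/3}$. Hence $\lambda$ cannot usefully exceed $\varepsilon^{-2/5}$.

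Our local analysis uses Goh's transformation [12] and ideas from the sufficiency proofs of Liu and Sussmann [17], Agrachev and Sarychev [3], and Dmitruk [11]. The closest geometric work is the description of spheres near an abnormal direction by Bonnard and Trélat [8]. As in [15], two norms compete, but here the second variation is coercive only in the integral of the control. We do not treat drift, control constraints, or merely local minimizers of (2).

Section 2 collects controllability estimates, and §3 derives the general error bounds. Section 4 expands the cost and the residual near an abnormal solution. Section 5 applies this expansion to the multiplier iteration. Section 6 determines the best relation between $\varepsilon$ and the mesh, and §7 evaluates the constants in an example.

## 2. Controllability estimates.

The letter $c$ denotes a generic positive constant. We use the following standard facts (see [1], [19]). Problem (1) has a solution, and every solution satisfies $|u(t)|=d(a,b)$ almost everywhere. On bounded sets,

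$$
d(x,x')\le c|x-x'|^{1/s}. \tag{3}
$$

If $s\le2$, then $d(a,\cdot)$ is Lipschitz continuous near each $b\neq a$ (see [2]).

Let $T(u,F)$ be the value at $t=1$ of the solution of $\dot x=X(x)u-F$, $x(0)=a$. The map $T$ is smooth on $L^2\times L^2$. An *adjoint* along $z$ is a solution of

$$
\dot p=-\sum_i u_iX_i'(x)^Tp.
$$

For an adjoint along a solution $z^*=(x^*,u^*)$ of (1),

$$
p(1)\cdot T'(u^*,0)(v,F)=\langle X(x^*)^Tp,v\rangle-\langle p,F\rangle. \tag{4}
$$

A Lagrange multiplier is an adjoint with $u^*+X(x^*)^Tp=0$.

Problem (2) has a minimizer. Indeed, $u$ and $F$ are bounded in $L^2$ along a minimizing sequence, a subsequence of the states converges uniformly, and $L$ is weakly lower semicontinuous in $(u,F)$. Taking variations in $x$ and $u$, as in [15, §3], shows that at a minimizer $z$,

$$
p_+:=p+F(z)/\varepsilon\ \text{ is an adjoint along }z,\qquad u+X(x)^Tp_+=0. \tag{5}
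$$

We first bound the amount that can be saved by violating the dynamics.

**LEMMA 1.** *Every $z\in Z$ satisfies $C(z)\ge V-c\|F(z)\|^{1/s}$. If $s\le2$, the exponent can be replaced by $1$.*

*Proof.* We may assume that $C(z)\le V$ and that $\eta=\|F(z)\|$ is small. By Gronwall's inequality, $b'=T(u,0)$ satisfies $|b'-b|\le c\eta$. Since $d(a,b')\le\|u\|$, (3) gives $d(a,b)\le\|u\|+c\eta^{1/s}$. For $s\le2$, Lipschitz continuity gives $d(a,b)\le\|u\|+c\eta$. Squaring proves both assertions. □

Lower bounds for the error depend on two other properties.

**(A$_r$)** There are $c,\eta_0>0$ such that every $F\in L^2$ with $\|F\|\le\eta_0$ that vanishes on $[0,\frac12]$ or on $[\frac12,1]$ is the residual of some $z\in Z$ with $C(z)\le V+c\|F\|^{1/r}$.

**(B$_\gamma$)** There is $c>0$ such that, for every small $\eta>0$, some $z\in Z$ satisfies $\|F(z)\|\le\eta$ and $C(z)\le V-c\eta^\gamma$.

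**LEMMA 2.** *Property* (A$_s$) *holds. If* (1) *has a strictly abnormal solution, then* (B$_{1/2}$) *holds.*

*Proof.* By reversing time, we may assume that $F$ vanishes on $[\frac12,1]$. Put $\eta=\|F\|>0$ and $t_0=\eta^{1/s}\le\frac12$. On $[0,1-t_0]$, use the residual $F$ and the control $u^*(t/(1-t_0))/(1-t_0)$. This costs $V/(1-t_0)$ and leads to a point within $c\eta$ of $b$. By (3), we can reach $b$ in the remaining time at cost at most $c\eta^{2/s}/t_0$. This proves (A$_s$).

If $z^*$ is strictly abnormal, then by (4), $u^*$ is not in the range of the transpose of $T_u(u^*,0)$. Hence the kernel of $T_u(u^*,0)$ contains a $v$ with $\langle u^*,v\rangle<0$. The trajectory $x$ of $u^*+\sigma v$ ends at $b+O(\sigma^2)$. Replacing $x(t)$ by $x(t)-t(x(1)-b)$ gives an element of $Z$ with residual $O(\sigma^2)$ and cost at most $V-c\sigma$. □

## 3. Error estimates.

Since $\langle p,F\rangle\ge-\varepsilon\|p\|^2-\|F\|^2/(4\varepsilon)$, Lemma 1 implies that

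$$
\Delta(\varepsilon,p)\le\varepsilon\|p\|^2+\max_{\eta\ge0}\Big(c\eta^{1/s}-\frac{\eta^2}{4\varepsilon}\Big),
$$

with $\eta$ in place of $\eta^{1/s}$ when $s\le2$. Evaluating the maximum gives the upper bound.

**THEOREM 1.** *For all $p$ and $\varepsilon$, we have $\Delta(\varepsilon,p)\le c\varepsilon^{1/(2s-1)}+\varepsilon\|p\|^2$. If $s\le2$, then $\Delta(\varepsilon,p)\le c\varepsilon+\varepsilon\|p\|^2$.*

The next lemma gives lower bounds that are uniform in the multiplier.

**LEMMA 3.** *If* (A$_r$) *and* (B$_\gamma$) *hold with $1/r\le\gamma<1$, then for small $\varepsilon$,*

$$
\Gamma(\varepsilon)\ge c\lambda^{-\gamma/(1-\gamma)},\qquad\text{where }\lambda=\varepsilon^{-(r-1)/(2r-1)}.
$$

*Proof.* Given $p\ne0$, choose a half of $I$ on which the norm of $p$ is at least $\|p\|/2$. Let $F$ be a negative multiple of $p$ there and zero elsewhere, with $\|F\|=\eta\le\eta_0$. Property (A$_r$) gives

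$$
\Delta(\varepsilon,p)\ge\tfrac12\eta\|p\|-c\eta^{1/r}-\frac{\eta^2}{2\varepsilon}. \tag{6}
$$

The definition of $\lambda$ implies that $(\varepsilon\lambda)^{1/r}=\varepsilon\lambda^2=\lambda^{-1/(r-1)}$. Take $\eta=\varepsilon\lambda$ in (6). If $\|p\|\ge\kappa\lambda$, with $\kappa$ a large constant, then

$$
\Delta(\varepsilon,p)\ge\lambda^{-1/(r-1)}\ge\lambda^{-\gamma/(1-\gamma)}.
$$

If $\|p\|\le\kappa\lambda$, use (B$_\gamma$) with $\eta=\delta\lambda^{-1/(1-\gamma)}$ and $\delta\le1$. Then $\eta\le\varepsilon\lambda$, so

$$
\Delta(\varepsilon,p)\ge c\eta^\gamma-(\kappa+1)\lambda\eta=\big(c\delta^\gamma-(\kappa+1)\delta\big)\lambda^{-\gamma/(1-\gamma)}.
$$

The coefficient is positive when $\delta$ is small. □

**THEOREM 2.** *For each $s\ge3$, there is a problem* (1) *of step at most $s$, with $m=3$, $n\le5$, and a unique solution, for which*

$$
\Gamma(\varepsilon)\asymp\Delta(\varepsilon,0)\asymp\varepsilon^{1/(2s-1)}\quad\text{as }\varepsilon\to0.
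$$

*Proof.* Let $\rho(w)=1+6\delta^2\sin^2(w/\delta)$ with $0<\delta\le1$, and consider the system

$$
\dot\tau=\rho(w)u_1,\quad \dot y=u_2,\quad \dot w=u_3,\quad
\dot\xi_1=\rho(w)u_1y^2,\quad \dot\xi_2=\rho(w)u_1(y^{s-1}+Mw^{2s}). \tag{7}
$$

When $s=3$, the variable $\xi_1$ is omitted. All variables vanish at both ends, except that $\tau(1)=1$. To obtain bounded fields, multiply $X_1$ by a positive Schwartz function of $(y,w)$ that equals $1$ on $[-1,1]^2$.

Positive factors do not affect the step. After removing them from $X_1$, we bracket $s-1$ times with $\partial_y$ to obtain a nonzero multiple of $\partial_{\xi_2}$. For $s\ge4$, bracketing twice gives $2\partial_{\xi_1}$ modulo $\partial_{\xi_2}$. Hence the step is at most $s$.

The control $e_1=(1,0,0)$ is feasible. We show that it is the only optimal control when $\delta$ is small and $M$ is large. An optimal $u$ has $|u|\le1$, so $|y|,|w|\le1$ and (7) applies. Put $\nu=\|u-e_1\|$. Since $\int\rho u_1=1$,

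$$
\nu^2\le2\Big(1-\int u_1\Big)=2\int(\rho-1)u_1\le12\min\{\delta^2,\|w\|^2\}. \tag{8}
$$

The set where $u_1<\frac12$ has measure at most $4\nu^2$, and $1\le\rho\le7$. Thus every continuous $\phi\ge0$ satisfies

$$
\int\rho u_1\phi\ge\frac12\int\phi-30\nu^2\max\phi. \tag{9}
$$

Take $\phi=w^{2s}$. We have $\int\phi\ge\|w\|^{2s}$ and $\max\phi\le\nu^{2s}\le12^s\|w\|^{2s}$. By (8), we can fix $\delta$, depending only on $s$, so that

$$
\int\rho u_1w^{2s}\ge\tfrac14\|w\|^{2s}. \tag{10}
$$

Next, $\int\rho u_1y^2\le0$. For $s\ge4$ this follows from $\xi_1(1)=0$, and for $s=3$ it follows from $\xi_2(1)=0$ and (10). Since $y(0)=0$ and $|\dot y|\le1$, (9) yields

$$
\tfrac13\|y\|_\infty^3\le\int y^2\le60\nu^2\|y\|_\infty^2 .
$$

Consequently $\|y\|_\infty\le180\nu^2$ and $\int|y|^{s-1}\le c\nu^{2s}\le c\|w\|^{2s}$. The condition $\xi_2(1)=0$ and (10) now give $M\|w\|^{2s}\le c\|w\|^{2s}$, with $c$ depending only on $s$. For $M>c$ we conclude that $w=0$, and (8) gives $u=e_1$. In particular, $V=\frac12$.

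To verify (B$_{1/s}$), define $z_\sigma\in Z$ by

$$
w=\sigma\sin\pi t,\quad y=\xi_i=u_2=0,\quad u_3=\dot w,\quad u_1=\Big(\int\rho(w)\Big)^{-1},\quad \tau(t)=\int_0^t\rho(w)u_1 .
$$

Only the last equation in (7) is violated. Since $\int\rho(w)=1+3\sigma^2+O(\sigma^4)$,

$$
C(z_\sigma)=V-\Big(3-\frac{\pi^2}4\Big)\sigma^2+O(\sigma^4),\qquad \|F(z_\sigma)\|\le c\sigma^{2s}. \tag{11}
$$

This proves (B$_{1/s}$). Lemma 3 with $r=s$ and $\gamma=1/s$ gives the lower bound, and Theorem 1 gives the upper bound. □

A positive duality gap is present whenever a solution has no multiplier.

**THEOREM 3.** *Suppose that* (1) *has a strictly abnormal solution. Then $\Gamma(\varepsilon)\ge c\varepsilon^{(s-1)/(2s-1)}$ for small $\varepsilon$. Moreover, for every $\varepsilon>0$ there is $\eta_\varepsilon>0$ such that $\|F(z)\|\ge\eta_\varepsilon$ for every $p\in L^2$ and every minimizer $z$ of* (2).

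*Proof.* We have $s\ge2$, since for $s=1$ the map $T_u$ is onto and a multiplier exists. Lemmas 2 and 3 give the first assertion. Since $\Gamma$ is nondecreasing, it is positive for every $\varepsilon$.

Fix $\varepsilon$, and suppose that $z_j$ minimizes $L(\cdot,p_j)$ with $\eta_j=\|F(z_j)\|\to0$. By Lemma 1,

$$
\Gamma(\varepsilon)\le\Delta(\varepsilon,p_j)\le c\eta_j^{1/s}+\eta_j\|p_j\|.
$$

Hence $\|p_j\|\to\infty$ and $\Delta(\varepsilon,p_j)=o(\|p_j\|)$. This contradicts (6) with $\eta=\eta_0$. □

## 4. The second variation.

We now examine a nondegenerate abnormal solution. Let $m\ge2$, and use the convention $[X,Y]=Y'X-X'Y$. Our first two hypotheses are as follows.

**(H1)** Problem (1) has a unique solution $z^*$, its control is $u^*\equiv e_1=(1,0,\dots,0)$, and $X(b)$ has rank $m$.

**(H2)** The adjoints $q$ along $z^*$ with $X(x^*)^Tq\equiv0$ form a one-dimensional space, and they satisfy $q\cdot[X_i,X_j](x^*)\equiv0$ for all $i,j$.

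The form of $u^*$ in (H1) is a normalization for any solution with a smooth control. Such a solution traces an embedded arc. We may multiply $X$ by $d(a,b)$, and on the right by a smooth orthogonal matrix function with the appropriate values on this arc. These operations only rescale $L$, $p$, and $\varepsilon$ by constants.

Hypothesis (H2) says that the corank is one and that Goh's condition holds. The latter is automatic for a strictly abnormal minimizer of corank one; see [4], [5]. We fix $q$ in (H2) with $\|q\|=1$.

Let $\exp(W)$ denote the time-one flow of a vector field $W$. For $y=(y_2,\dots,y_m)$ and $\zeta\in R^n$, define

$$
\Psi(\tau,y,\zeta)=\exp\Big(\sum_{i\ge2}y_iX_i\Big)\circ\exp(\tau X_1)\,(a+\zeta).
$$

For fixed $(\tau,y)$ this is a diffeomorphism in $\zeta$, and $\Psi(t,0,0)=x^*(t)$. With $P(t)=\Psi_\zeta(t,0,0)$, the adjoints along $z^*$ are the functions $P(t)^{-T}p(0)$. Set

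$$
G_1=\Psi_\zeta^{-1}(X_1(\Psi)-\Psi_\tau),\qquad G_i=\Psi_\zeta^{-1}(X_i(\Psi)-\Psi_{y_i})\ \ (i\ge2),\qquad g_i=q(0)\cdot G_i .
$$

All the $G_i$ vanish when $y=0$. Expanding the flow to second order in $y$ gives, at $(t,0,0)$,

$$
\partial_{y_j}G_1=P^{-1}[X_j,X_1](x^*),\qquad \partial_{y_j}G_i=\tfrac12P^{-1}[X_j,X_i](x^*)\ \ (i\ge2). \tag{12}
$$

Thus $\partial_yg_i(t,0,0)=0$ on $I$, by (H2). Let $B(t)$, $R(t)$, and $S(t)$ be the matrices $\partial_yG_1$, $\partial^2_{yy}g_1$, and $\partial^2_{y\zeta}g_1$ at $(t,0,0)$.

For $\omega\in R^m$, define $\beta(\omega)$ by $\Psi(1+\omega_1,(\omega_2,\dots,\omega_m),\beta(\omega))=b$. Then $\beta(0)=0$ and $\beta'(0)=-E$, where $E=P(1)^{-1}X(b)$ is injective and $q(0)^TE=0$. For $y\in L^2$, put $\zeta_y(t)=\int_0^tBy$, and let

$$
K=\{y\in L^2:\ \zeta_y(1)\in\operatorname{range}E\}.
$$

For $y\in K$, define $\omega(y)$ by $\zeta_y(1)=-E\omega(y)$, and let $\theta(y)$ be its first component. The second variation is the quadratic form

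$$
Q(y)=\int_I\Big(\frac12y^TRy+y^TS\zeta_y\Big)dt-\frac12\,q(0)\cdot\beta''(0)[\omega(y),\omega(y)].
$$

Our last hypothesis is the counterpart, in these variables, of the two coercivity conditions in [15].

**(H3)** For one choice of the sign of $q$, the matrix $R(t)$ is positive definite on $I$, and $Q(y)\ge\alpha\|y\|^2$ on $K$ for some $\alpha>0$.

Under (H3), $\theta+Q$ has a unique minimizer $\bar y$ on $K$. Denote the minimum by $-\mu$. Then $Q(\bar y)=\mu$, $\theta(\bar y)=-2\mu$, and

$$
\theta(y)+\lambda Q(y)=-\mu/\lambda+\lambda Q(y-\bar y/\lambda)\qquad(y\in K,\ \lambda>0). \tag{13}
$$

The stationarity condition for $\bar y$ has the form

$$
R\bar y+S\zeta_{\bar y}+B^T\Big(\int_t^1S^T\bar y+\text{constant}\Big)=0,
$$

so $\bar y\in H^1$.

If $z^*$ is strictly abnormal, then $\mu>0$. To see this, suppose that $\theta$ vanishes on $K$. Then $Ee_1$ lies outside the span of $Ee_2,\dots,Ee_m$ and the vectors $\zeta_y(1)$, $y\in L^2$. Hence some adjoint $p$ satisfies $p(0)^TB\equiv0$ and $p(0)^TE=-e_1^T$. The derivative of $p\cdot X_j(x^*)$ is $p\cdot[X_1,X_j](x^*)$, which vanishes by (12). Therefore $X(x^*)^Tp\equiv-e_1$, and $p$ is a Lagrange multiplier.

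For $z\in Z$, we use the notation

$$
\nu=\|u-u^*\|,\qquad\eta=\|F(z)\|,\qquad y(t)=\int_0^t(u_2,\dots,u_m),
$$

and we write $\hat y$ for the orthogonal projection of $y$ onto $K$.

**LEMMA 4.** *If* (H1) *and* (H2) *hold and $\nu+\eta$ is small, then*

$$
\|y-\hat y\|+\big|C(z)-V-\theta(\hat y)-\tfrac12\nu^2\big|\le c(\nu\|\hat y\|+\eta), \tag{14}
$$

$$
\big|\langle q,F(z)\rangle-Q(\hat y)\big|\le c\big((\nu\|\hat y\|)^{3/2}+\nu^6+\nu\eta+\eta^2\big). \tag{15}
$$

*Proof.* Put $v=u-e_1$, $\tau(t)=\int_0^tu_1$, $\omega=\int_Iv$, and $Y=\|y\|$. Then

$$
|\tau(t)-t|\le\nu,\qquad|\omega|\le\nu,\qquad Y\le\|y\|_\infty\le\nu,\qquad\|y\|_\infty^2\le2\nu Y. \tag{16}
$$

Define $\zeta(t)$ by $x=\Psi(\tau,y,\zeta)$. Differentiation gives

$$
\dot\zeta=G_1+\sum_iv_iG_i-\Psi_\zeta^{-1}F,\qquad\zeta(0)=0,\qquad\zeta(1)=\beta(\omega). \tag{17}
$$

Since $|G_i|\le c|y|$, we have $\|\zeta\|_\infty\le c(Y+\eta)$. The injectivity of $E$ then gives $|\omega|\le c(Y+\eta)$. Also $|G_1-B(t)y|\le c|y|(\nu+|y|+|\zeta|)$, so

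$$
\|\zeta-\zeta_y\|_\infty+|\zeta_y(1)+E\omega|\le c(\nu Y+\eta). \tag{18}
$$

The space $K$ is the kernel of the finite-rank map that sends $y$ to $\zeta_y(1)$ modulo the range of $E$. Hence (18) implies that

$$
\|y-\hat y\|+|\omega-\omega(\hat y)|\le c(\nu Y+\eta). \tag{19}
$$

In particular, $Y\le2\|\hat y\|+c\eta$ for small $\nu$. Since $C(z)-V=\omega_1+\nu^2/2$, this proves (14).

For (15), multiply (17) by $q(0)$ and integrate:

$$
\int q(0)\cdot\Psi_\zeta^{-1}F=\int g_1+\sum_i\int v_ig_i-q(0)\cdot\beta(\omega). \tag{20}
$$

The left side is $\langle q,F\rangle+O(\nu\eta+\eta^2)$. The smooth functions $\partial_yg_i(\cdot,0,0)$ vanish on $I$, and $\tau(t)$ is within $\nu$ of $I$. Their values at $\tau(t)$ are therefore $O(\nu^3)$. It follows that $|g_i|\le c|y|(|y|+|\zeta|+\nu^3)$, and by (16),

$$
\Big|\int v_ig_i\Big|\le c\,\nu Y\big((\nu Y)^{1/2}+\eta+\nu^3\big).
$$

Taylor's theorem also gives

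$$
\int g_1=\int\Big(\frac12y^TRy+y^TS\zeta\Big)+O\big(\nu^3Y+Y(Y+\eta)(\nu+\eta)\big),
$$

$$
q(0)\cdot\beta(\omega)=\tfrac12q(0)\cdot\beta''(0)[\omega,\omega]+O\big(\nu(Y+\eta)^2\big).
$$

By (18) and (19), replacing $(y,\zeta,\omega)$ by $(\hat y,\zeta_{\hat y},\omega(\hat y))$ changes these quadratic terms by $O((Y+\eta)(\nu Y+\eta))$. Finally, $\nu Y^2\le(\nu Y)^{3/2}$ and $\nu^3Y\le(\nu Y)^{3/2}+\nu^6$. Substitution in (20) gives (15) with $Y$ in place of $\|\hat y\|$. The bound $Y\le2\|\hat y\|+c\eta$ completes the proof. □

By (4) and (H2), the range of $T_u(u^*,0)$ is $q(1)^\perp$. We fix controls $v^1,\dots,v^{n-1}$ whose images form a basis of this range. The missing direction is supplied by a bracket of length three.

**LEMMA 5.** *Under* (H1)–(H3), *property* (A$_3$) *holds.*

*Proof.* Let $W=[X_2,[X_2,X_1]]$. Expanding $G_1$ along the $y_2$-axis shows that $q\cdot W(x^*)$ is a diagonal entry of $R$. It is therefore positive on $I$.

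Suppose that $F$ vanishes on $[\frac12,1]$, and put $\eta=\|F\|>0$ and $t_0=\eta^{1/3}$. On $[0,1-t_0]$, use the residual $F$ and the control $u^*+\sum\chi_iv^i$, rescaled as in Lemma 2. On the remaining interval, use the usual commutator of the flows of $\pm X_1,\pm X_2$ that moves $x$ to $x+\sigma W(x)+O(|\sigma|^{4/3})$. Its control is bounded by $c|\sigma|^{1/3}/t_0$. The final state is continuous in $(\chi,\sigma)$ and equals

$$
b+\sum_i\chi_iT_u(u^*,0)v^i+\sigma W(b)+O\big(\eta+(|\chi|+|\sigma|)^{4/3}\big).
$$

The linear part is invertible. By Brouwer's theorem, the final state is $b$ for some $|\chi|+|\sigma|\le c\eta$. The cost is at most

$$
(V+c\eta)/(1-t_0)+c\eta^{2/3}/t_0\le V+c\eta^{1/3}.
$$

If $F$ vanishes on $[0,\frac12]$, integrate backward from $b$ and use $q(0)\cdot W(a)>0$. □

## 5. The multiplier iteration.

Throughout this section, (H1)–(H3) hold and $z^*$ is strictly abnormal, so that $\mu>0$. Every $p\in L^2$ has a unique representation

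$$
p=f(\lambda)q+p^\perp,\qquad f(\lambda)=\lambda-\frac{\mu}{\varepsilon\lambda^2},\qquad\lambda>0,\qquad\langle p^\perp,q\rangle=0, \tag{21}
$$

because $f$ increases from $-\infty$ to $\infty$. The next lemma describes one step of the method.

**LEMMA 6.** *There are $\delta\in(0,1]$ and $c$ with the following property. If*

$$
\varepsilon\lambda^3\ge\mu/2,\qquad\varepsilon\lambda^{5/2}\le\delta,\qquad\|p^\perp\|\le\lambda^{1/2}, \tag{22}
$$

*then*

$$
\Big|\Delta(\varepsilon,p)-\frac\mu\lambda-\frac{\mu^2}{2\varepsilon\lambda^4}\Big|\le c\lambda^{-3/2}, \tag{23}
$$

*and every minimizer $z$ of* (2) *satisfies*

$$
\|x-x^*\|_{H^1}^2+\|u-u^*\|^2+\varepsilon\|p_+-\lambda q\|^2\le c\lambda^{-3/2},\qquad\|p_+^\perp\|\le c\lambda^{1/4}. \tag{24}
$$

*If $\bar y(0)\ne0$, then $\|u-u^*\|\asymp\lambda^{-3/4}$.*

*Proof.* Conditions (22) imply that $\lambda^{1/2}\ge\mu/(2\delta)$ and $\|p\|\le c\lambda$. Thus $\lambda$ is large and $\varepsilon$ is small when $\delta$ is small. Define

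$$
\bar F=\varepsilon(\lambda q-p)=\mu\lambda^{-2}q-\varepsilon p^\perp .
$$

Then $\|\bar F\|\le c\lambda^{-2}$. Completing the square gives

$$
\Lambda(z):=L(z,p)-V+\frac\mu\lambda+\frac{\|\bar F\|^2}{2\varepsilon}
=C(z)-V+\lambda\langle q,F\rangle+\frac\mu\lambda+\frac{\|F-\bar F\|^2}{2\varepsilon}.
$$

We compare this with the nonnegative quantity

$$
N(z)=\frac{\nu^2}2+\lambda Q(\hat y-\bar y/\lambda)+\frac{\|F-\bar F\|^2}{2\varepsilon}.
$$

*Step 1: comparison near $z^*$.* For small $\nu+\eta$, (13)–(15) give

$$
|\Lambda-N|\le c(\nu\|\hat y\|+\eta)+c\lambda\big((\nu\|\hat y\|)^{3/2}+\nu^6+\nu\eta+\eta^2\big).
$$

Put $N_1=N+\lambda^{-3/2}$ and $A=\|\hat y-\bar y/\lambda\|$. From (H3) and $\varepsilon\le\lambda^{-5/2}$,

$$
\nu^2+\lambda A^2\le cN_1,\qquad\|\hat y\|\le A+c/\lambda\le c\lambda^{-1/4}N_1^{1/2},\qquad\eta\le c\lambda^{-5/4}N_1^{1/2}. \tag{25}
$$

Since $N_1^{1/2}\le\lambda^{3/4}N_1$, it follows that

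$$
\nu\|\hat y\|+\eta+\lambda\nu\eta+\lambda\eta^2\le c\lambda^{-1/4}N_1 .
$$

The other two terms satisfy $\lambda\nu^6\le c(\lambda\nu^4)N_1$ and

$$
\lambda(\nu\|\hat y\|)^{3/2}\le c(\lambda\nu^4)^{1/4}(\nu^2)^{1/4}(\lambda A^2)^{3/4}+c\nu^{3/2}\lambda^{-1/2}
\le c\big((\lambda\nu^4)^{1/4}+\lambda^{-1/8}\big)N_1 .
$$

Hence there is $\delta_1>0$ such that, for all small $\delta$,

$$
|\Lambda-N|\le\tfrac12(N+\lambda^{-3/2})\qquad\text{whenever }\lambda\nu^4+\eta\le\delta_1. \tag{26}
$$

*Step 2: localization of the minimizers.* A minimizer has $L(z,p)\le V$, and therefore

$$
C(z)-V+\frac{\eta^2}{4\varepsilon}\le\varepsilon\|p\|^2\le c\delta\lambda^{-1/2}. \tag{27}
$$

Along any sequence with $\delta\to0$, this gives $\eta\to0$ and $\limsup C\le V$. Every weak limit of the controls is then optimal, so it equals $u^*$. The norms converge as well, and hence $\nu\to0$. Thus Lemma 4 applies when $\delta$ is small.

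By (15), (H3), and Young's inequality, $\|\hat y\|\le c(\eta^{1/2}+\nu^3)$. Now (14) gives

$$
C(z)-V\ge\tfrac14\nu^2-c\eta^{1/2}\ge\tfrac14\nu^2-\frac{\eta^2}{4\varepsilon}-c\varepsilon^{1/3}.
$$

Combining this with (27) and $\varepsilon^{1/3}\le\lambda^{-5/6}$, we find that $\lambda^{1/2}\nu^2\le c(\delta+\lambda^{-1/3})$. For small $\delta$, (26) therefore applies to every minimizer.

*Step 3: a trial function.* Add to $\bar y$ two linear ramps of width $\lambda^{-1/2}$ at the ends of $I$, so that its boundary values become $0$ at $t=0$ and $(\omega_2(\bar y),\dots,\omega_m(\bar y))$ at $t=1$. This changes $\zeta_{\bar y}(1)$ by $O(\lambda^{-1/2})$. We cancel the change with a combination of fixed functions in $C_c^\infty(0,1)$, whose coefficients are $O(\lambda^{-1/2})$. This is possible because $y\mapsto\zeta_y(1)$ has the same finite-dimensional range on $C_c^\infty$ as on $L^2$. The result $y^\lambda$ lies in $K$, has $\omega(y^\lambda)=\omega(\bar y)$, and satisfies

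$$
\|y^\lambda-\bar y\|\le c\lambda^{-1/4},\qquad\|\dot y^\lambda\|\le c\lambda^{1/4},\qquad\|\dot y^\lambda\|_{L^1}\le c .
$$

By (13), $Q(y^\lambda)=\mu+Q(y^\lambda-\bar y)=\mu+O(\lambda^{-1/2})$.

Let $u^\lambda=e_1+\lambda^{-1}(\theta(\bar y),\dot y^\lambda)$. Along its trajectory with zero residual, $\tau-t$, $y$, and $\zeta$ are uniformly $O(1/\lambda)$, and $\|u^\lambda-e_1\|_{L^1}=O(1/\lambda)$. The differential equation in (17) then gives

$$
\zeta(1)=\lambda^{-1}\zeta_{y^\lambda}(1)+O(\lambda^{-2})=\beta(\omega(\bar y)/\lambda)+O(\lambda^{-2}).
$$

Since $\int(u^\lambda-e_1)=\omega(\bar y)/\lambda$ and $\varepsilon\|p^\perp\|\le\lambda^{-2}$, we conclude that $T(u^\lambda,-\varepsilon p^\perp)=b+O(\lambda^{-2})$.

By (4), the derivatives of $T$ at $(u^*,0)$ in the directions $(v^i,0)$ and $(0,q)$ form a basis of $R^n$. The implicit function theorem provides $|\chi|+|\sigma|\le c\lambda^{-2}$ such that

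$$
u=u^\lambda+\sum_i\chi_iv^i,\qquad F=\sigma q-\varepsilon p^\perp
$$

define an element $z^\lambda\in Z$. For this element, $\nu\le c\lambda^{-3/4}$, $\eta\le c\lambda^{-2}$, and $\|\hat y-y^\lambda/\lambda\|\le c\lambda^{-2}$. From (15),

$$
\sigma=\langle q,F\rangle=\mu\lambda^{-2}+O(\lambda^{-5/2}).
$$

Thus $\|F-\bar F\|^2/\varepsilon\le c\lambda^{-5}/\varepsilon\le c\lambda^{-2}$, and so $N(z^\lambda)\le c\lambda^{-3/2}$. By (26), $\Lambda(z^\lambda)\le c\lambda^{-3/2}$.

*Step 4: the estimates.* A minimizer satisfies $\Lambda(z)\le\Lambda(z^\lambda)$, and (26) gives $N(z)+|\Lambda(z)|\le c\lambda^{-3/2}$. Since $\varepsilon\|p^\perp\|^2\le\lambda^{-3/2}$, this proves (23). By (25), $\eta\le c\lambda^{-2}$. The first estimate in (24) follows from

$$
p_+-\lambda q=(F-\bar F)/\varepsilon,\qquad\|x-x^*\|_{H^1}\le c(\nu+\eta).
$$

In particular, $\|p_+\|\le c\lambda$.

Let $\tilde p$ be the adjoint along $z^*$ with $\tilde p(0)=p_+(0)$. By (5) and Gronwall's inequality,

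$$
\|p_+-\tilde p\|+\|X(x^*)^T\tilde p\|\le c\big(1+(\nu+\eta)\|p_+\|\big)\le c\lambda^{1/4}.
$$

On the finite-dimensional space of adjoints, the kernel of $\tilde p\mapsto X(x^*)^T\tilde p$ is spanned by $q$. This gives the second estimate in (24).

Finally, put $e=y-\bar y/\lambda$. By (14) and (25), $\|e\|\le c\lambda^{-5/4}$. On the other hand,

$$
\lambda^{-2}|\bar y(0)|^2=|e(0)|^2\le\|e\|^2+2\|e\|\,\|\dot e\|,\qquad\|\dot e\|\le\nu+c/\lambda .
$$

If $\bar y(0)\ne0$, these inequalities force $\nu\ge c\lambda^{-3/4}$ for large $\lambda$. □

Suppose now that $p$ is fixed. Since $f$ vanishes at $(\mu/\varepsilon)^{1/3}$ and $f'\ge1$, the parameter in (21) is $\lambda=(\mu/\varepsilon)^{1/3}+O(1)$. Conditions (22) hold for small $\varepsilon$, and Lemma 6 yields the following result.

**THEOREM 4.** *Suppose that* (H1)–(H3) *hold and $z^*$ is strictly abnormal. For fixed $p\in L^2$ and $\varepsilon\to0$,*

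$$
\Delta(\varepsilon,p)=\tfrac32(\mu^2\varepsilon)^{1/3}+O(\varepsilon^{1/2}),
$$

*and every minimizer of* (2) *satisfies*

$$
\|x-x^*\|_{H^1}+\|u-u^*\|=O(\varepsilon^{1/4}),\qquad\|p_+-(\mu/\varepsilon)^{1/3}q\|=O(\varepsilon^{-1/4}).
$$

*If $\bar y(0)\ne0$, then $\|u-u^*\|\asymp\varepsilon^{1/4}$.*

In the standard iteration, $z_k$ is any minimizer of $L(\cdot,p_{k-1})$, and $p_k=p_{k-1}+F(z_k)/\varepsilon$. By Theorem 3, its residuals do not tend to zero. Nevertheless, it reaches the best order of accuracy in the value that any multiplier can give.

**THEOREM 5.** *Suppose that* (H1)–(H3) *hold and $z^*$ is strictly abnormal. Then*

$$
\Gamma(\varepsilon)\asymp\varepsilon^{2/5}\quad\text{as }\varepsilon\to0 .
$$

*Moreover, there is $\delta'>0$ such that, for fixed $p_0\in L^2$, small $\varepsilon$, and $1\le k\le\delta'\varepsilon^{-1/5}$,*

$$
V-L(z_k,p_{k-1})\asymp(\varepsilon/k)^{1/3},\qquad\|x_k-x^*\|_{H^1}+\|u_k-u^*\|\le c(\varepsilon/k)^{1/4}.
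$$

*The constants are independent of $k$ and $\varepsilon$.*

*Proof.* Lemmas 2 and 5 allow us to apply Lemma 3 with $r=3$ and $\gamma=\frac12$. This gives $\Gamma(\varepsilon)\ge c\varepsilon^{2/5}$. Under (22), we have $\mu^2/(2\varepsilon\lambda^4)\le\mu/\lambda$. For small $\delta$, (23) therefore implies that

$$
\Delta(\varepsilon,p)\asymp1/\lambda. \tag{28}
$$

Taking $\lambda=(\delta/\varepsilon)^{2/5}$ and $p=f(\lambda)q$ proves the upper bound for $\Gamma$.

Let $\lambda_k$ be the parameter in (21) for $p_{k-1}$. For small $\varepsilon$, (22) holds at $k=1$, and $\lambda_1\asymp\varepsilon^{-1/3}$. Suppose that it holds at step $k$, and put $D=\mu/(\varepsilon\lambda_k^2)\le2\lambda_k$. By (24),

$$
|f(\lambda_{k+1})-\lambda_k|=|\langle p_k,q\rangle-\lambda_k|\le c\varepsilon^{-1/2}\lambda_k^{-3/4}\le c\delta^{1/2}D\le D/2,
$$

after decreasing $\delta$ if necessary. Direct substitution shows that

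$$
f(\lambda_k+D/8)\le\lambda_k-D/2,\qquad f(\lambda_k+2D)\ge\lambda_k+D .
$$

Hence $D/8\le\lambda_{k+1}-\lambda_k\le2D$. In particular, $\lambda_{k+1}\le5\lambda_k$, and

$$
\frac{3\mu}{8\varepsilon}\le\lambda_{k+1}^3-\lambda_k^3\le\frac{150\mu}{\varepsilon}. \tag{29}
$$

The first condition in (22) persists because $\lambda_k$ increases. The third persists because $\|p_k^\perp\|\le c\lambda_k^{1/4}\le\lambda_{k+1}^{1/2}$. Summing (29) gives $\lambda_{k+1}\asymp((k+1)/\varepsilon)^{1/3}$. Thus the second condition also persists while $k+1\le\delta'\varepsilon^{-1/5}$, provided $\delta'$ is small. The assertions now follow from (24) and (28). □

## 6. Finite-dimensional approximations.

We return to the general problem (1), without (H1)–(H3). On a uniform mesh of width $h$, let $Z^h\subset Z$ consist of continuous piecewise linear states and piecewise constant controls. As in [15, §6], we take $p=0$, and we put

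$$
V_\varepsilon^h=\min_{z\in Z^h}L(z,0).
$$

Suppose that $z\in Z$ has bounded $u$ and $\dot x$. Let $z^I$ consist of the nodal interpolant of $x$ and the cell averages of $u$. On each cell, $F(z^I)(t)$ differs from the average of $F(z)$ by the average over $t'$ of $[X(x^I(t))-X(x(t'))]u(t')$. Therefore

$$
C(z^I)\le C(z),\qquad\|F(z^I)\|\le\|F(z)\|+ch, \tag{30}
$$

where $c$ depends only on $X$ and the bounds for $u$ and $\dot x$.

**THEOREM 6.** *For every problem* (1) *of step at most $s$,*

$$
-c\varepsilon^{1/(2s-1)}\le V_\varepsilon^h-V\le ch^2/\varepsilon .
$$

*For each $s\ge3$, there are two such problems with the following property. For all small $h$ and $\varepsilon$, at least one of them satisfies*

$$
|V_\varepsilon^h-V|\ge c\min\{1,\ \varepsilon^{1/(2s-1)}+h^2/\varepsilon\}.
$$

*Consequently, for $s\ge3$, the best error that a rule $\varepsilon=\varepsilon(h)\to0$ can guarantee on this class is $O(h^{1/s})$. A rule guarantees it exactly when $\varepsilon\asymp h^{2-1/s}$.*

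*Proof.* The first lower bound follows from Theorem 1, because $Z^h\subset Z$. The upper bound follows by applying (30) to a solution of (1), whose control has constant length.

The first test problem is (7). Apply (30) to the function $z_\sigma$ in (11), with $\sigma^2$ a small multiple of $\varepsilon^{1/(2s-1)}$. We obtain

$$
V-V_\varepsilon^h\ge c_1\varepsilon^{1/(2s-1)}-c_2h^2/\varepsilon . \tag{31}
$$

The second has $n=m=1$, $X(x)=2+\tanh x$, $a=0$, and $b=1$. Consider $z\in Z^h$ with $L(z,0)\le V+1$. Then $x$ is uniformly bounded, and $\eta=\|F(z)\|\le\frac16$ for small $\varepsilon$. On each cell, $\dot F=X'(x)\dot xu$ has one sign and $|\dot F|\ge c|\dot xu|$. Hence

$$
\eta^2\ge ch^2\int|\dot xu|^2 .
$$

Since $u=(\dot x+F)/X(x)$, $1\le X\le3$, and $\|\dot x\|\ge1$, we have

$$
\int\dot xu\ge\tfrac13\|\dot x\|^2-\eta\|\dot x\|\ge\tfrac16 .
$$

Thus $\eta\ge ch$. By Lemma 1, $L(z,0)-V\ge\eta^2/(4\varepsilon)-c\varepsilon$, and so

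$$
V_\varepsilon^h-V\ge c_3\min\{1,h^2/\varepsilon\}-c_4\varepsilon . \tag{32}
$$

If $c_2h^2/\varepsilon\le\frac12c_1\varepsilon^{1/(2s-1)}$, the asserted bound follows from (31). Otherwise it follows from (32), since $\varepsilon=o(\varepsilon^{1/(2s-1)})$. Balancing the two terms gives the final assertion. □

In particular, the rule $\varepsilon=ch$, which is optimal for the linear-quadratic problem in [15], has worst-case order only $h^{1/(2s-1)}$ on this class when $s\ge3$.

## 7. An example.

We evaluate the constants of §5 for a rescaled form of the example of Liu and Sussmann [17]:

$$
X_1=\ell\big((1+x_2)\partial_1+x_2^2\,\partial_3\big),\qquad X_2=\ell\,\partial_2,\qquad a=0,\qquad b=(\ell,0,0).
$$

As in §3, we multiply $X_1$ by a positive decaying factor far from the origin. The step is three. For small $\ell>0$, the segment with $u^*=e_1$ is the unique solution [17]. Hypothesis (H2) holds with $q\equiv(0,0,1)$, and

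$$
\Psi=\big(\zeta_1+\tau\ell(1+\zeta_2),\ \zeta_2+\ell y,\ \zeta_3+\tau\ell\zeta_2^2\big),\qquad
G_1=\big(\ell^2y,\ 0,\ \ell^3y^2+2\ell^2y\zeta_2\big).
$$

It follows that

$$
K=L^2,\qquad\theta(y)=-\ell\int y,\qquad Q(y)=\ell^3\int y^2 .
$$

Thus (H3) holds, with $\bar y\equiv1/(2\ell^2)$ and $\mu=1/(4\ell)$. A Lagrange multiplier would have $p_1=-1/\ell$ and $p_2\equiv0$, which contradicts the adjoint equation $\dot p_2=-\ell p_1$. Hence the solution is strictly abnormal, and Theorems 4 and 5 give

$$
\Delta(\varepsilon,0)=\frac34\Big(\frac{\varepsilon}{2\ell^2}\Big)^{1/3}+O(\varepsilon^{1/2}),\qquad\|u-u^*\|\asymp\varepsilon^{1/4},\qquad\Gamma(\varepsilon)\asymp\varepsilon^{2/5},
$$

where $u$ is the control of any minimizer of (2) with $p=0$.

## REFERENCES

[1] A. Agrachev, D. Barilari, and U. Boscain, *A Comprehensive Introduction to Sub-Riemannian Geometry*, Cambridge University Press, 2020.

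[2] A. Agrachev and P. Lee, *Optimal transportation under nonholonomic constraints*, Trans. Amer. Math. Soc., 361 (2009), pp. 6019–6047.

[3] A. A. Agrachev and A. V. Sarychev, *Strong minimality of abnormal geodesics for 2-distributions*, J. Dynam. Control Systems, 1 (1995), pp. 139–176.

[4] A. A. Agrachev and A. V. Sarychev, *Abnormal sub-Riemannian geodesics: Morse index and rigidity*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 13 (1996), pp. 635–690.

[5] A. A. Agrachev and A. V. Sarychev, *Sub-Riemannian metrics: minimality of abnormal geodesics versus subanalyticity*, ESAIM Control Optim. Calc. Var., 4 (1999), pp. 377–403.

[6] E. R. Avakov, A. V. Arutyunov, and A. F. Izmailov, *On convergence rate estimates for power penalty methods*, Comput. Math. Math. Phys., 44 (2004).

[7] A. V. Balakrishnan, *On a new computing technique in optimal control*, SIAM J. Control, 6 (1968), pp. 149–173.

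[8] B. Bonnard and E. Trélat, *On the role of abnormal minimizers in sub-Riemannian geometry*, Ann. Fac. Sci. Toulouse Math., 10 (2001), pp. 405–491.

[9] E. Breuillard and E. Le Donne, *On the rate of convergence to the asymptotic cone for nilpotent groups and subFinsler geometry*, Proc. Natl. Acad. Sci. USA, 110 (2013), pp. 19220–19226.

[10] G. Chen and W. H. Mills, *Finite elements and terminal penalization for quadratic cost optimal control problems governed by ordinary differential equations*, SIAM J. Control Optim., 19 (1981), pp. 744–764.

[11] A. V. Dmitruk, *Quadratic sufficient conditions for strong minimality of abnormal sub-Riemannian geodesics*, Russian J. Math. Phys., 6 (1999).

[12] B. S. Goh, *Necessary conditions for singular extremals involving multiple control variables*, SIAM J. Control, 4 (1966), pp. 716–731.

[13] M. Gromov, *Carnot–Carathéodory spaces seen from within*, in Sub-Riemannian Geometry, Progr. Math. 144, Birkhäuser, 1996, pp. 79–323.

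[14] W. W. Hager, *Approximations to the multiplier method*, SIAM J. Numer. Anal., 22 (1985), pp. 16–46.

[15] W. W. Hager, *Multiplier methods for nonlinear optimal control*, SIAM J. Numer. Anal., 27 (1990), pp. 1061–1080.

[16] M. R. Hestenes, *Multiplier and gradient methods*, J. Optim. Theory Appl., 4 (1969), pp. 303–320.

[17] W. Liu and H. J. Sussmann, *Shortest paths for sub-Riemannian metrics on rank-two distributions*, Mem. Amer. Math. Soc., 118 (1995), no. 564.

[18] R. Montgomery, *Abnormal minimizers*, SIAM J. Control Optim., 32 (1994), pp. 1605–1620.

[19] A. Nagel, E. M. Stein, and S. Wainger, *Balls and metrics defined by vector fields I: Basic properties*, Acta Math., 155 (1985), pp. 103–147.

[20] M. P. Neuenhofen and E. C. Kerrigan, *Dynamic optimization with convergence guarantees*, arXiv:1810.04059, 2018.

[21] M. J. D. Powell, *A method for nonlinear constraints in minimization problems*, in Optimization, R. Fletcher, ed., Academic Press, 1969, pp. 283–298.

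[22] R. T. Rockafellar, *Augmented Lagrange multiplier functions and duality in nonconvex programming*, SIAM J. Control, 12 (1974), pp. 268–285.
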